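\documentclass[10pt,oneside]{article}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage{parskip}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\DeclareMathOperator{\regret}{regret}
\DeclareMathOperator{\violation}{violation}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\conv}{conv}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MI}{\mathsf{I}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}[lemma]{Remark}

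\title{A Near-Optimal Black-Box Reduction for I.I.D.\ Online Optimization\\ with Many Stochastic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much is lost when a learner that is guaranteed only on i.i.d.\ losses is used as a black box under many stochastic constraints. The loss and the $m$ constraint functions are bounded, fully observed, and i.i.d.\ over time. Suppose that the learner has regret $O(K^\alpha)$, against the best point of the domain, on every i.i.d.\ sequence of length $K$ from a class containing these functions. We show that a primal-dual method which replays past functions to the learner has expected regret and constraint violation $\widetilde O(T^{1/(2-\alpha)})$. The dependence on $m$ is logarithmic, and neither strong duality nor uniform convergence is assumed. This improves the exponent $(2-\alpha)/(3-2\alpha)$ of Lee, Ho-Nguyen, and Lee, from $3/4$ to $2/3$ when $\alpha=1/2$, at the cost of more calls to the learner. With polynomially many constraints, we prove that no black-box reduction has a smaller exponent, however often it calls the learner. Finally, if the learner is guaranteed only on fresh samples from a given statistical model and $\alpha\geq 1/2$, then the earlier exponent is optimal in the worst case, even among algorithms that are not black-box.
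\end{abstract}

\section{Introduction}

In \emph{online convex optimization (OCO)}, a decision-maker repeatedly commits to a point of a domain $\cX$ and then sees a convex loss. Applications often add requirements that need to hold only on average, such as one budget for each resource or one risk limit for each group of users. These are modeled by \emph{long-term constraints}~\cite{MJY}:
\[
\min_{x_1,\ldots,x_T\in\cX}\quad\sum_{t=1}^Tf_t(x_t)\quad\text{s.t.}\quad\sum_{t=1}^Tg_{i,t}(x_t)\leq0,\quad i=1,\ldots,m.
\]
The constraints are called \emph{stochastic} when they are i.i.d.\ over time~\cite{YNW}. We study the case where the losses are i.i.d.\ as well, which is the online form of stochastic programming with expectation constraints.

For many domains a good unconstrained learner already exists, and one would like to reuse it. Lee, Ho-Nguyen, and Lee~\cite{LHL} proposed a template for doing so, with projection-free learners in mind. It calls the learner, referred to as the \emph{oracle}, on a Lagrangian whose multiplier is frozen for a block of rounds. For a single constraint, and under strong duality, it turns an oracle with regret $O(K^\alpha)$ into an algorithm with regret and violation $O(T^{(2-\alpha)/(3-2\alpha)})$.

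There is a reason to freeze the multiplier when the oracle needs i.i.d.\ input. A multiplier computed from past data depends on those data, so the oracle's guarantee covers it only on fresh samples. Accuracy $\epsilon$ takes about $\epsilon^{-2}$ dual steps. Hence, if the oracle needs $K$ samples, the template needs $K/\epsilon^2$. Reusing samples is safe for classes with uniform convergence, but learnable classes need not have this property, even when they are convex~\cite{SSSS,Feldman}. We ask how much of the factor $\epsilon^{-2}$ is necessary. With many constraints, the answer is $\epsilon^{-1}$ for black-box use of an oracle that works for every distribution, and $\epsilon^{-2}$ if the oracle works only for a given model.

\paragraph{Our Contributions}
\begin{enumerate}
\item We prove that about $K/\epsilon$ samples suffice to minimize the Lagrangian for \emph{all multipliers simultaneously} (Theorem~\ref{thm:uniform}). The method is to run the oracle on a random subsample. Apart from boundedness, the only assumption is that the oracle competes with the whole domain under every distribution on the function class.

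\item We deduce a primal-dual framework with expected regret and violation $\widetilde O(T^{1/(2-\alpha)})$ (Theorem~\ref{thm:main}). It handles $m$ constraints at a cost logarithmic in $m$, and it needs no constraint qualification.

\item For every $\alpha\in(0,1)$, we prove a matching lower bound, up to logarithmic factors, for black-box reductions with $O(T^{1/\alpha})$ constraints (Theorem~\ref{thm:lower}). The reduction may reuse data freely and call the oracle without limit.

\item For $\alpha\in[1/2,1)$ and oracles that are valid only within a statistical model, we show that $(2-\alpha)/(3-2\alpha)$ is the exact worst-case exponent (Theorem~\ref{thm:model}). The lower bound uses $O(T^2)$ constraints and holds for every algorithm.
\end{enumerate}
Table~\ref{tab:results} collects these bounds.

\begin{table}[t]
\begin{center}
\small
\begin{tabular}{c|c|c|c|c|c}
\toprule
& Oracle is used on & Constraints & Regret & Violation & Per-round cost\\
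\midrule
\cite{LHL}, $\beta=0$ & fresh samples & $1$ & $T^{\frac{2-\alpha}{3-2\alpha}}$ & $T^{\frac{5-3\alpha}{6-4\alpha}}$ & $1$\\
\cite{LHL} & fresh samples & $1$, SD & $T^{\frac{2-\alpha}{3-2\alpha}}$ & $T^{\frac{2-\alpha}{3-2\alpha}}$ & $1$\\
\midrule
Theorem~\ref{thm:main} & replayed samples & $m$ & $T^{\frac1{2-\alpha}}$ & $T^{\frac1{2-\alpha}}$ & $T^{\frac{1-\alpha}{2-\alpha}}$\\
Theorem~\ref{thm:model}(a) & fresh samples & $m$ & $T^{\frac{2-\alpha}{3-2\alpha}}$ & $T^{\frac{2-\alpha}{3-2\alpha}}$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
\caption{Bounds for i.i.d.\ losses and constraints from an oracle with regret $O(K^\alpha)$, up to powers of $\log(mT)$. SD means that strong duality is assumed. The cost is the average number of oracle steps per round. Theorems~\ref{thm:lower} and~\ref{thm:model}(b) give lower bounds for the last two rows.}\label{tab:results}
\end{table}

Our results describe what follows from the oracle's guarantee alone. Particular classes, such as Lipschitz functions on a Euclidean ball, admit $\widetilde O(\sqrt T)$ bounds by dedicated methods. Our lower bounds say nothing about a constant number of constraints, and our upper bounds do not cover adversarial losses.

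\section{Related Work}

\paragraph{OCO with Stochastic Constraints} Yu, Neely, and Wei~\cite{YNW} obtained $O(\sqrt T)$ regret and violation under Slater's condition, and Wei, Yu, and Neely~\cite{WYN} weakened that assumption. Yu, Lee, and Lee~\cite{YLL} removed it at the cost of a logarithmic factor in the violation. They combined the exponential penalty of Sinha and Vaze~\cite{SV} with a slack subtracted in the dual update, and our dual update borrows both ideas. These methods rely on primal steps that tolerate adaptively chosen losses. Such tolerance can be expensive. With one linear optimization per round, regret $\widetilde O(\sqrt T)$ is possible for smooth i.i.d.\ losses~\cite{Xie}, whereas the dimension-free adversarial rate is $\Theta(T^{3/4})$~\cite{WGKT,Aggarwal}. The work closest to ours is~\cite{LHL}, whose template admits oracles that need i.i.d.\ input.

\paragraph{Lagrangian Reductions and Sample Reuse} Playing a dual learner against a best-response oracle is standard in robust optimization~\cite{CLSS} and constrained learning~\cite{ABDLW,CR}. The generalization bounds of~\cite{ABDLW,CR}, and the sample reuse in multi-distribution learning~\cite{Peng,ZZCDL}, rest on uniform convergence. Blanc~\cite{Blanc} showed that subsampling protects adaptive queries with few possible answers, whereas the answers of our oracle are unrestricted. Running a learner on a subsample of the empirical distribution appears in~\cite{SSSS,DMY}. For a hypothesis determined by $K$ adaptively selected items, the usual compression bound on $n$ samples has order $\sqrt{K/n}$. Theorem~\ref{thm:uniform} has $K/n$ in its place.

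Our proof combines several known tools: the paired sample of Steinke and Zakynthinou~\cite{SZ}, offset Rademacher complexity~\cite{LRS}, a minimax argument over a learner's outputs as in~\cite{MY}, and the pinning argument of~\cite{Montanari,RT}. The random rejection sets in Theorem~\ref{thm:model}(b) are in the spirit of~\cite{Feldman}.

\section{Online Convex Optimization with Many Stochastic Constraints}\label{sec:setting}

Let $\cX\subseteq\bbR^d$ be compact and convex, and let $\cH$ be a class of continuous convex functions from $\cX$ to $[-1,1]$. No bound on $d$ or on Lipschitz constants is imposed. Let $\omega_1,\ldots,\omega_T$ be i.i.d.\ with an unknown law $P$. In round $t$ the decision-maker chooses $x_t\in\cX$ and then observes
\[
f_t=f(\cdot,\omega_t)\in\cH,\qquad g_{i,t}=g_i(\cdot,\omega_t)\in\cH,\quad i\in[m].
\]
The functions of one round may depend on each other. We denote their expectations by $\bar f$ and $\bar g_i$. The benchmark $x^*$ is an optimal solution of
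\begin{equation}\label{eq:problem}
\min_{x\in\cX}\ \bar f(x)\quad\text{s.t.}\quad\bar g_i(x)\leq0,\quad i\in[m],
\end{equation}
which we assume to be feasible. With $[a]_+=\max\{a,0\}$, performance is measured by
\[
\regret(T)=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^*)\big),\qquad\violation(T)=\max_{i\in[m]}\Big[\sum_{t=1}^Tg_{i,t}(x_t)\Big]_+.
\]
We put $g_0=f$, let $\Delta$ be the set of probability vectors on $\{0,\ldots,m\}$, and use the normalized Lagrangian
\[
\bar L(x,\lambda)=\sum_{i=0}^m\lambda_i\bar g_i(x),\qquad\lambda\in\Delta.
\]
For a probability measure $\nu$ on $\cX$ and a function $h$, we write $h(\nu)=\bbE_{x\sim\nu}[h(x)]$. All maps are assumed measurable, $\log$ is the natural logarithm, and $\widetilde O$ hides powers of $\log(mT)$.

\section{Primal-Dual Replay Framework}\label{sec:replay}

Algorithm~\ref{alg:replay} splits the horizon into blocks and keeps one multiplier per block, as in~\cite{LHL}. The difference lies in the oracle's input. At the start of a block, we draw $K$ functions from \emph{all} past rounds, using the multiplier to choose between the loss and the constraints. Conditionally on the past these draws are i.i.d., so the oracle nearly minimizes the empirical Lagrangian. The difficulty is to show that it nearly minimizes the true one.

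\begin{algorithm}[tb]
\caption{Primal-Dual Replay}\label{alg:replay}
\begin{algorithmic}
\STATE {\bfseries Initialize:} oracle $\cE$, replay length $K$, block size $B$, number of blocks $Q=\lfloor T/B\rfloor$, slacks $\gamma_1,\ldots,\gamma_Q\in[0,2]$, step size $\eta=1/(6\sqrt Q)$, and weights $w_1=(1/m,\ldots,1/m)$.
\FOR{$q=1$ {\bfseries to} $Q$}
\STATE Set $\lambda_q=(1,w_q)/(1+\sum_iw_{q,i})\in\Delta$ and $n_q=(q-1)B$.
\STATE {\bfseries Primal update:} if $q=1$, let $y_q$ be the starting point of $\cE$. Otherwise:
\STATE \quad Draw $i_k\sim\lambda_q$ and $j_k$ uniform on $[n_q]$, independently for $k\in[K]$.
\STATE \quad Run $\cE$ on $g_{i_1,j_1},\ldots,g_{i_K,j_K}$, and let $y_q$ be a uniformly random one of its $K$ iterates.
\STATE Play $x_t=y_q$ for $t=n_q+1,\ldots,n_q+B$.
\STATE {\bfseries Dual update:} for $i\in[m]$, set
\[
w_{q+1,i}=w_{q,i}\big(1+\eta(\hat g_{q,i}-\gamma_q)\big),\qquad\hat g_{q,i}=\frac1B\sum_{t=n_q+1}^{n_q+B}g_{i,t}(x_t).
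\]
\ENDFOR
\STATE Repeat the last decision in any remaining rounds.
\end{algorithmic}
\end{algorithm}

\begin{definition}[Oracle]\label{def:oracle}
Let $\rho:\mathbb N\to[1,\infty)$ be nondecreasing. An online algorithm $\cE$ with iterates in $\cX$, possibly randomized, is a \emph{$\rho$-oracle} for $\cH$ if, for every $K$ and every i.i.d.\ sequence $h_1,\ldots,h_K\in\cH$ with mean $\bar h$,
\[
\bbE\Big[\sum_{k=1}^Kh_k(x_k)\Big]-K\min_{x\in\cX}\bar h(x)\leq\rho(K).
\]
\end{definition}
The stochastic oracles of~\cite[Definition 3]{LHL} satisfy this condition with $\rho(K)=O(K^\alpha)$. As $x_k$ is independent of $h_k$, a uniformly random iterate has expected excess loss at most $\rho(K)/K$.

For a sample $S=(\omega_1,\ldots,\omega_n)$ and $\lambda\in\Delta$, let $\nu_{S,\lambda}$ be the law of the point that the primal update produces from $S$ and $\lambda$. Define
\[
\gap(S)=\sup_{\lambda\in\Delta}\Big\{\bar L(\nu_{S,\lambda},\lambda)-\min_{x\in\cX}\bar L(x,\lambda)\Big\}.
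\]
Because of the supremum, a bound on $\gap(S)$ applies to any multiplier computed from $S$.

\begin{theorem}\label{thm:uniform}
Suppose that $\cE$ is a $\rho$-oracle for $\cH$ and that $K\geq2$ is a power of two. For all $n\geq1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\gap(S)\leq\varepsilon(n,\delta):=25\,\frac{\rho(K)}K+900\,\frac{K(\log_2K)^3\log(2n(m+1))}n+12\sqrt{\frac{\log(1/\delta)}n}.
\]
\end{theorem}

The idea of the proof is as follows. Counting the possible inputs of the oracle gives an error of order $\rho(K)/K+\sqrt{K/n}$, which leads back to the exponent of~\cite{LHL}. To do better, we apply the oracle's guarantee to every reweighting of the sample. By the minimax theorem, the losses of any nearly optimal decision can then be imitated, to within about $\rho(k)/k$ in $L_1$, by a mixture of outputs that use only $k$ inputs. We pass in this way from $K$ inputs to $K/2$, then to $K/4$, and so on. At scale $k$ the imitation error has variance about $\rho(k)/k$, and the output carries about $k$ units of information about the sample. Each scale therefore costs about $\sqrt{\rho(k)/n}\leq\rho(K)/K+K/n$. The imitating mixture depends on $\lambda$, which may encode the entire sample. A pinning argument deals with this dependence.

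We set the slacks of Algorithm~\ref{alg:replay} to
\begin{equation}\label{eq:slacks}
\gamma_1=2,\qquad\gamma_q=\min\{2,\varepsilon(n_q,T^{-2})\}\quad\text{for }q\geq2.
\end{equation}

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setting}, suppose that $\cE$ is a $\rho$-oracle for $\cH$. Let $T\geq4$, let $K\in[2,T]$ be a power of two, and let $B\in[T]$. Then Algorithm~\ref{alg:replay} with the slacks~\eqref{eq:slacks} guarantees that both $\bbE[\regret(T)]$ and $\bbE[\violation(T)]$ are at most
\[
O\Big(\frac{T\rho(K)}K+\big(K\log^4T+\sqrt{BT}\big)\log(mT)\Big),
\]
with an absolute implied constant. In particular, if $\rho(K)=O(K^\alpha)$ with $\alpha\in(0,1)$, then the choices $K=\Theta(T^{1/(2-\alpha)})$ and $B=\Theta(T^{\alpha/(2-\alpha)})$ give
\[
\bbE[\regret(T)]\leq\widetilde O\big(T^{\frac1{2-\alpha}}\big),\qquad\bbE[\violation(T)]\leq\widetilde O\big(T^{\frac1{2-\alpha}}\big),
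\]
using on average $O(T^{(1-\alpha)/(2-\alpha)})$ oracle steps per round.
\end{theorem}

\begin{remark}
Let $\epsilon=\rho(K)/K$, $B=1$, and $\bar x=\frac1T\sum_tx_t$. By convexity and the Azuma--Hoeffding inequality,
\[
\bbE\max_i[\bar g_i(\bar x)]_+\leq\bbE[\violation(T)]/T+\sqrt{2\log(m+1)/T},
\]
and also $\bbE[\bar f(\bar x)]-\bar f(x^*)\leq\bbE[\regret(T)]/T$. Since $K\geq1/\epsilon$, it follows that $\widetilde O(K/\epsilon)$ samples solve~\eqref{eq:problem} with expected optimality gap and infeasibility $O(\epsilon)$.
\end{remark}

\section{A Matching Lower Bound for Black-Box Reductions}\label{sec:lower}

We next show that the remaining factor $1/\epsilon$ cannot be removed by a better template.

\begin{definition}[Black-box reduction]
A \emph{black-box reduction} is an online algorithm, possibly randomized, whose decisions lie in the convex hull of the points output so far by $\cE$. It may start any number of runs of $\cE$, of any lengths. It may feed them arbitrary, adaptively chosen convex combinations of the functions observed so far.
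\end{definition}
This covers Algorithm~\ref{alg:replay} and, once the Lagrangian is normalized, the template of~\cite{LHL}.

\begin{theorem}\label{thm:lower}
For every $\alpha\in(0,1)$ there is $c_\alpha>0$ such that the following holds for all sufficiently large $T$ and $m=\lceil4T^{1/\alpha}\rceil$. There exist a cube $\cX$, a convex class $\cH$ of linear functions, functions $f,g_1,\ldots,g_m$, and a $\rho$-oracle for $\cH$ with $\rho(K)=12K^\alpha/\alpha$, such that every black-box reduction satisfies
\[
\bbE[\violation(T)]\geq\max_{i\in[m]}\bbE\Big[\sum_{t=1}^Tg_{i,t}(x_t)\Big]\geq c_\alpha\frac{T^{\frac1{2-\alpha}}}{\log T}
\]
for some distribution $P$. For this $P$, problem~\eqref{eq:problem} is feasible and satisfies strong duality.
\end{theorem}

In the construction, a small fraction of the samples each name one constraint. The oracle's useful outputs violate a few constraints named in its input, chosen so that their multipliers are small. This is harmless for any single Lagrangian. However, only constraints named in the data can be sacrificed, and there are too few of them to share the violation.

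\section{Oracles That Are Valid Only within a Model}\label{sec:model}

Replay runs the oracle on empirical distributions. We now ask what can be achieved without a guarantee for such inputs.

\begin{definition}[Model-specific oracle]
A \emph{model} consists of known functions $f,g_1,\ldots,g_m$ and a known family $\mathcal P$ of laws of $\omega$. A \emph{model-specific $\rho$-oracle} is given $\lambda\in\Delta$ and then sees i.i.d.\ samples from some $P\in\mathcal P$, one after each iterate. For all $\lambda$, $P$, and $K$, its iterates satisfy
\[
\bbE\Big[\sum_{k=1}^K\bar L(x_k,\lambda)\Big]-K\min_{x\in\cX}\bar L(x,\lambda)\leq\rho(K).
\]
\end{definition}
In this section the decision-maker observes $\omega_t$ after round $t$.

\begin{theorem}\label{thm:model}
\emph{(a)} Let $\alpha\in(0,1)$. Given a model-specific oracle with $\rho(K)=O(K^\alpha)$, there is an algorithm using one oracle step per round whose expected regret and violation are at most $O(T^{(2-\alpha)/(3-2\alpha)}\log(mT))$, for every $P\in\mathcal P$ under which~\eqref{eq:problem} is feasible.

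\emph{(b)} For every $\alpha\in[1/2,1)$ there is $c_\alpha>0$ such that the following holds for all $T\geq100$. There is a model with linear functions, $m\leq32T^2$ constraints, and a model-specific oracle with $\rho(K)=6K^\alpha$, such that every online algorithm satisfies
\[
\max\big\{\bbE[\regret(T)],\ \bbE[\violation(T)]\big\}\geq c_\alpha\frac{T^{\frac{2-\alpha}{3-2\alpha}}}{\log T}
\]
for some $P\in\mathcal P$. Problem~\eqref{eq:problem} is feasible and satisfies strong duality for every $P\in\mathcal P$.
\end{theorem}

Thus a constrained problem can be statistically harder than every one of its Lagrangians by the full factor $\epsilon^{-2}$. The improvement in Theorem~\ref{thm:main} really depends on the oracle being valid for every distribution. For such oracles, we do not know whether algorithms that are not black-box can always beat $T^{1/(2-\alpha)}$.

\begin{thebibliography}{99}\small
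\bibitem{ABDLW} A.~Agarwal, A.~Beygelzimer, M.~Dud\'ik, J.~Langford, and H.~Wallach. A reductions approach to fair classification. \emph{ICML}, 2018.
\bibitem{Aggarwal} V.~Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.
\bibitem{Blanc} G.~Blanc. Subsampling suffices for adaptive data analysis. \emph{STOC}, 2023.
\bibitem{CR} L.~Chamon and A.~Ribeiro. Probably approximately correct constrained learning. \emph{NeurIPS}, 2020.
\bibitem{CLSS} R.~Chen, B.~Lucier, Y.~Singer, and V.~Syrgkanis. Robust optimization for non-convex objectives. \emph{NeurIPS}, 2017.
\bibitem{DMY} O.~David, S.~Moran, and A.~Yehudayoff. Supervised learning through the lens of compression. \emph{NeurIPS}, 2016.
\bibitem{Feldman} V.~Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. \emph{NeurIPS}, 2016.
\bibitem{LHL} D.~Lee, N.~Ho-Nguyen, and D.~Lee. Projection-free online convex optimization with stochastic constraints. arXiv:2305.01333, 2023.
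\bibitem{LRS} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem{MJY} M.~Mahdavi, R.~Jin, and T.~Yang. Trading regret for efficiency: Online convex optimization with long term constraints. \emph{JMLR}, 13, 2012.
\bibitem{Montanari} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19, 2008.
\bibitem{MY} S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes. \emph{Journal of the ACM}, 63, 2016.
\bibitem{Peng} B.~Peng. The sample complexity of multi-distribution learning. \emph{COLT}, 2024.
\bibitem{RT} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem{SSSS} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Learnability, stability and uniform convergence. \emph{JMLR}, 11, 2010.
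\bibitem{SV} A.~Sinha and R.~Vaze. Optimal algorithms for online convex optimization with adversarial constraints. \emph{NeurIPS}, 2024.
\bibitem{SZ} T.~Steinke and L.~Zakynthinou. Reasoning about generalization via conditional mutual information. \emph{COLT}, 2020.
\bibitem{WYN} X.~Wei, H.~Yu, and M.~J. Neely. Online primal-dual mirror descent under stochastic constraints. arXiv:1908.00305, 2019.
\bibitem{WGKT} J.~Weibel, P.~Gaillard, W.~Koolen, and A.~Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.
\bibitem{Xie} J.~Xie, Z.~Shen, C.~Zhang, B.~Wang, and H.~Qian. Efficient projection-free online methods with stochastic recursive gradient. \emph{AAAI}, 2020.
\bibitem{YNW} H.~Yu, M.~J. Neely, and X.~Wei. Online convex optimization with stochastic constraints. \emph{NeurIPS}, 2017.
\bibitem{YLL} K.~Yu, J.~Lee, and D.~Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.
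\bibitem{ZZCDL} Z.~Zhang, W.~Zhan, Y.~Chen, S.~S. Du, and J.~D. Lee. Optimal multi-distribution learning. \emph{COLT}, 2024.
\end{thebibliography}

\appendix

\section{Performance Analysis of Primal-Dual Replay (Algorithm~\ref{alg:replay})}

\subsection{All Multipliers at Once: Proof of Theorem~\ref{thm:uniform}}

Write $K=2^J$ and $\Lambda=\log(2n(m+1))$. In this subsection, inner products and norms on $\bbR^n$ are normalized:
\[
\langle v,u\rangle=\frac1n\sum_jv_ju_j,\qquad\|v\|_1=\frac1n\sum_j|v_j|,\qquad\|v\|_2^2=\langle v,v\rangle.
\]
Fix arbitrary pairs $(\omega_j^+,\omega_j^-)$, $j\in[n]$. For a probability measure $\nu$ on $\cX$, define a number $a_i(\nu)$ and a vector $b_i(\nu)\in[-1,1]^n$ by
\[
a_i(\nu)=\frac1{2n}\sum_{j=1}^n\big(g_i(\nu,\omega_j^+)+g_i(\nu,\omega_j^-)\big),\qquad b_{i,j}(\nu)=\frac12\big(g_i(\nu,\omega_j^+)-g_i(\nu,\omega_j^-)\big).
\]
For $\lambda\in\Delta$, put $a_\lambda=\sum_i\lambda_ia_i$ and $b_\lambda=\sum_i\lambda_ib_i$.

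Given $u\in[-1,1]^n$, draw $i\sim\lambda$ and a uniform $j\in[n]$, and take the function $g_i(\cdot,\omega_j^\pm)$ with probability $(1\pm u_j)/2$. This defines a distribution $\mathcal D_{\lambda,u}$ on $\cH$, under which the mean loss of $\nu$ is
\[
L(\nu,\lambda,u)=a_\lambda(\nu)+\langle b_\lambda(\nu),u\rangle.
\]
Let $\phi(\lambda,u)=\min_{x\in\cX}L(x,\lambda,u)$, and define the excess loss $\exc(\nu,\lambda)=a_\lambda(\nu)-\phi(\lambda,0)\geq0$.

Each $k$-tuple of the functions $g_i(\cdot,\omega_j^\pm)$ determines a measure on $\cX$, namely the law of a uniformly random iterate of $\cE$ on that input. Let $\cN_k$ be the set of these measures, so that $\log|\cN_k|\leq k\Lambda$. Averaging over $k$ independent inputs from $\mathcal D_{\lambda,u}$ gives a measure $\nu^k_{\lambda,u}\in\conv\cN_k$. By Definition~\ref{def:oracle},
\begin{equation}\label{eq:oracle}
L(\nu^k_{\lambda,u},\lambda,u)\leq\phi(\lambda,u)+\rho(k)/k.
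\end{equation}

\begin{lemma}\label{lem:imitate}
For all $\nu$, $\lambda$, and $k$, there is $\nu'\in\conv\cN_k$ such that
\[
\exc(\nu',\lambda)+\|b_\lambda(\nu')-b_\lambda(\nu)\|_1\leq\exc(\nu,\lambda)+\rho(k)/k.
\]
\end{lemma}
\begin{proof}
The function $F(\nu',u)=L(\nu',\lambda,u)-L(\nu,\lambda,u)$ is affine in each argument on the product of the polytopes $\conv\cN_k$ and $[-1,1]^n$. By~\eqref{eq:oracle}, $\max_u\min_{\nu'}F\leq\rho(k)/k$. The minimax theorem gives $\nu'$ with $\max_uF(\nu',u)\leq\rho(k)/k$. This maximum equals $a_\lambda(\nu')-a_\lambda(\nu)+\|b_\lambda(\nu')-b_\lambda(\nu)\|_1$.
\end{proof}

Let $\sigma$ be uniform on $\{-1,1\}^n$. For $s\in\bbR^n$ and $c>0$, define
\[
Z_k(s,c)=\max_{\lambda\in\Delta,\ \nu\in\cN_k}\big\{\langle b_\lambda(\nu),s\rangle-c\exc(\nu,\lambda)\big\},\qquad\Gamma_k(c)=\bbE[Z_k(\sigma,c)].
\]
The expression in braces is continuous in $\lambda$ and affine in $\nu$. Hence the maximum is attained, and it does not change if $\cN_k$ is replaced by $\conv\cN_k$. The function $Z_k$ is convex in $s$, nonincreasing in $c$, and positively homogeneous in $(s,c)$.

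\begin{lemma}\label{lem:small}
For all $k$, $k'$, $s$, and $c>0$,
\[
Z_k(s,c)\leq Z_{k'}(s,c)+c\,\frac{\rho(k')}{k'}+\frac{\|s\|_2^2}{2c}.
\]
\end{lemma}
\begin{proof}
Given $\nu$ and $\lambda$, take $\nu'\in\conv\cN_{k'}$ from Lemma~\ref{lem:imitate}, and let $v=b_\lambda(\nu)-b_\lambda(\nu')$. Since $|v_j|\leq2$,
\[
\langle v,s\rangle\leq\frac c2\|v\|_2^2+\frac{\|s\|_2^2}{2c}\leq c\|v\|_1+\frac{\|s\|_2^2}{2c}\leq c\Big(\exc(\nu,\lambda)-\exc(\nu',\lambda)+\frac{\rho(k')}{k'}\Big)+\frac{\|s\|_2^2}{2c}.
\]
Rearranging and maximizing over $(\nu,\lambda)$ proves the claim.
\end{proof}

Lemma~\ref{lem:small} is useful only when $s$ is short. The next lemma replaces $\sigma$ by a short conditional expectation of itself. We write $\MI$ for mutual information. We use Pinsker's inequality in the following form: if $X\in\{-1,1\}$, then
\begin{equation}\label{eq:pinsker}
\bbE\Big[\big(\bbE[X\mid Y,Y']-\bbE[X\mid Y]\big)^2\Big]\leq2\,\MI(X;Y'\mid Y).
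\end{equation}

\begin{lemma}\label{lem:recursion}
Let $\theta=1+1/J$. For all $k$, $k'$, and $c>0$,
\[
\Gamma_k(c)\leq\theta\,\Gamma_{k'}(c/\theta)+c\,\frac{\rho(k')}{k'}+\frac{4k\Lambda}{cn}+2\sqrt{\frac{J\Lambda}n}.
\]
\end{lemma}
\begin{proof}
Let $(\nu,\lambda)\in\cN_k\times\Delta$ be a function of $\sigma$ that attains $Z_k(\sigma,c)$. Given $\sigma$, draw $I\sim\lambda$. Independently of $(\sigma,I)$, draw a uniform permutation $\pi$ of $[n]$ and a uniform $R\in\{0,\ldots,N-1\}$, where $N=\lceil n/(J+1)\rceil$. Set
\[
U=\{\pi_1,\ldots,\pi_R\},\qquad j=\pi_{R+1},\qquad\kappa=\frac n{n-R},\qquad s=\bbE[\sigma\one_{U^c}\mid\pi,R,\sigma_U,\nu].
\]
Here $\sigma\one_{U^c}$ is $\sigma$ with its coordinates in $U$ set to zero. As $R<n/(J+1)$, we have $1\leq\kappa\leq\theta\leq2$. Note that $s$ is a function of $(U,\sigma)$. We establish three properties of $s$.

First, $s$ is short. Given $U$ and $\sigma_U$, the remaining signs are independent and uniform. Hence $\sum_{l\notin U}\MI(\sigma_l;\nu\mid\sigma_U)\leq\log|\cN_k|$ for each fixed $U$, and~\eqref{eq:pinsker} yields
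\begin{equation}\label{eq:short}
\bbE\|s\|_2^2\leq2k\Lambda/n.
\end{equation}

Second, $\kappa s$ retains the correlation of $\sigma$ with $b_\lambda(\nu)$. Given $(\sigma,I)$, the index $j$ is uniform on $[n]$. Given $(\sigma,I,U)$, it is uniform on $U^c$. Therefore
\[
\bbE\langle b_\lambda(\nu),\sigma\rangle=\bbE[b_{I,j}(\nu)\sigma_j],\qquad\bbE\langle b_\lambda(\nu),\kappa s\rangle=\bbE[b_{I,j}(\nu)s_j].
\]
In the first identity we may replace $\sigma_j$ by $\bbE[\sigma_j\mid\pi,R,\sigma_U,\nu,I]$. The chain rule gives
\[
\MI(\sigma_j;I\mid\pi,R,\sigma_U,\nu)=\frac1N\sum_{r=0}^{N-1}\MI(\sigma_{\pi_{r+1}};I\mid\pi,\nu,\sigma_{\pi_1},\ldots,\sigma_{\pi_r})\leq\frac{\log(m+1)}N\leq\frac{2J\Lambda}n.
\]
Since $|b_{I,j}(\nu)|\leq1$, it follows from~\eqref{eq:pinsker} and the Cauchy--Schwarz inequality that
\begin{equation}\label{eq:keep}
\Gamma_k(c)\leq\bbE\big[\langle b_\lambda(\nu),\kappa s\rangle-c\exc(\nu,\lambda)\big]+2\sqrt{J\Lambda/n}\leq\bbE[Z_k(\kappa s,c)]+2\sqrt{J\Lambda/n}.
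\end{equation}

Third, $s$ is less spread out than $\sigma$. Fix $U$. Then $s$ is a conditional expectation of $\sigma\one_{U^c}$, which in turn equals $\bbE[\sigma\mid\sigma_{U^c}]$. Moreover, $t\mapsto\bbE[Z_{k'}(t\sigma,c)]$ is convex and even, so it is nondecreasing for $t\geq0$. Applying Jensen's inequality twice, we get for each $U$
\begin{equation}\label{eq:jensen}
\bbE[Z_{k'}(\kappa s,c)]\leq\bbE[Z_{k'}(\kappa\sigma,c)]\leq\bbE[Z_{k'}(\theta\sigma,c)]=\theta\,\Gamma_{k'}(c/\theta).
\end{equation}

To finish, apply Lemma~\ref{lem:small} to $Z_k(\kappa s,c)$ in~\eqref{eq:keep}, and use~\eqref{eq:short},~\eqref{eq:jensen}, and $\kappa\leq2$.
\end{proof}

\begin{lemma}\label{lem:chain}
We have $\Gamma_K(1/2)\leq2\rho(K)/K+108J^3K\Lambda/n$.
\end{lemma}
\begin{proof}
For $k=1,2,4,\ldots,K$, let $c_k=k/(6JK)$. Since $c_k/\theta\geq c_{k/2}$, Lemma~\ref{lem:recursion} with $k'=k/2$ gives, for $k\geq2$,
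\[
\Gamma_k(c_k)\leq\theta\,\Gamma_{k/2}(c_{k/2})+\frac{\rho(K)}{3JK}+\frac{24JK\Lambda}n+2\sqrt{\frac{J\Lambda}n}.
\]
Next, $Z_1(\sigma,c_1)$ is at most the largest of the numbers $\langle b_i(\nu),\sigma\rangle$ with $0\leq i\leq m$ and $\nu\in\cN_1$. There are at most $e^{2\Lambda}$ of them, and each is centered and subgaussian with variance proxy $1/n$. Thus $\Gamma_1(c_1)\leq2\sqrt{\Lambda/n}$. Unrolling the $J$ steps and using $\theta^J\leq3$, we obtain
\[
\Gamma_K(1/2)\leq\Gamma_K(c_K)\leq\frac{\rho(K)}K+\frac{72J^2K\Lambda}n+12\sqrt{\frac{J^3\Lambda}n}.
\]
The last term is at most $1/K+36J^3K\Lambda/n$, and $\rho(K)\geq1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:uniform}]
Fix $\sigma$ and $\lambda$. Write $\epsilon=\rho(K)/K$, $\phi_0=\phi(\lambda,0)$, and $Z_\pm=Z_K(\pm\sigma,1/2)$. Every $\nu\in\conv\cN_K$ satisfies
\begin{equation}\label{eq:sandwich}
\phi_0+\tfrac12\exc(\nu,\lambda)-Z_\mp\leq L(\nu,\lambda,\pm\sigma)\leq\phi_0+\tfrac32\exc(\nu,\lambda)+Z_\pm.
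\end{equation}
Let $\nu^+,\nu^0,\nu^-$ denote $\nu^K_{\lambda,u}$ for $u=\sigma,0,-\sigma$, respectively. By~\eqref{eq:oracle}, we have $\exc(\nu^0,\lambda)\leq\epsilon$ and $L(\nu^+,\lambda,\sigma)\leq L(\nu^0,\lambda,\sigma)+\epsilon$. Together with~\eqref{eq:sandwich}, these give $\exc(\nu^+,\lambda)\leq5\epsilon+2Z_++2Z_-$. Using~\eqref{eq:sandwich} and~\eqref{eq:oracle} again,
\[
L(\nu^+,\lambda,-\sigma)\leq\phi_0+7.5\epsilon+3Z_++4Z_-,\qquad\phi(\lambda,-\sigma)\geq L(\nu^-,\lambda,-\sigma)-\epsilon\geq\phi_0-Z_+-\epsilon.
\]
Consequently, with $Y=4Z_++4Z_-$,
\begin{equation}\label{eq:ghost}
\sup_{\lambda\in\Delta}\big\{L(\nu^K_{\lambda,\sigma},\lambda,-\sigma)-\phi(\lambda,-\sigma)\big\}\leq9\epsilon+Y.
\end{equation}

Now let the $2n$ points $\omega_j^\pm$ be i.i.d.\ with law $P$ and independent of $\sigma$. Then $S=(\omega_j^{\sigma_j})_j$ and $S'=(\omega_j^{-\sigma_j})_j$ are independent i.i.d.\ samples. We have $\nu^K_{\lambda,\sigma}=\nu_{S,\lambda}$, and $L(\cdot,\lambda,-\sigma)$ is the empirical Lagrangian of $S'$. Hence, for every $\lambda$,
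\[
\bbE[L(\nu_{S,\lambda},\lambda,-\sigma)\mid S]=\bar L(\nu_{S,\lambda},\lambda),\qquad\bbE[\phi(\lambda,-\sigma)\mid S]\leq\min_x\bar L(x,\lambda).
\]
So~\eqref{eq:ghost} implies $\gap(S)\leq9\epsilon+\bbE[Y\mid S]$.

Given the pairs, $Y$ has mean at most $A=16\epsilon+864J^3K\Lambda/n$ by Lemma~\ref{lem:chain}, and flipping one sign changes $Y$ by at most $16/n$. Jensen's inequality and the moment generating function form of the bounded differences inequality give, for $\beta>0$,
\[
\bbE\big[e^{\beta(\gap(S)-9\epsilon-A)}\big]\leq\bbE\big[e^{\beta(Y-A)}\big]\leq e^{32\beta^2/n}.
\]
By Chernoff's bound, $\gap(S)\leq9\epsilon+A+\sqrt{128\log(1/\delta)/n}$ with probability at least $1-\delta$.
\end{proof}

\subsection{Regret and Violation: Proof of Theorem~\ref{thm:main}}

Let $\cF_q$ be the history before the primal update of block $q$, so that $\lambda_q$ is $\cF_q$-measurable. The next lemma allows any online primal rule.

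\begin{lemma}\label{lem:dual}
Suppose that the multipliers are updated as in Algorithm~\ref{alg:replay}, with deterministic slacks in $[0,2]$. Suppose also that, with probability at least $1-1/T$, every $q\in[Q]$ satisfies
\begin{equation}\label{eq:block}
\bbE\Big[\frac1B\sum_{t=n_q+1}^{n_q+B}\bar L(x_t,\lambda_q)\ \Big|\ \cF_q\Big]\leq\min_{x\in\cX}\bar L(x,\lambda_q)+\gamma_q.
\end{equation}
Then the expected regret and violation are at most $B\sum_q\gamma_q+O(\sqrt{BT}\log(2mT))$.
\end{lemma}
\begin{proof}
Let $G=\sum_q\gamma_q$ and $W_q=\sum_iw_{q,i}$, and let $r_q$ be the average of $f_t(x_t)-f_t(x^*)$ over block $q$. Let $\tau$ be the first block where~\eqref{eq:block} fails, with $\tau=Q+1$ if there is none. The event $\{q<\tau\}$ belongs to $\cF_q$.

Feasibility of $x^*$ gives $(1+W_q)\min_x\bar L(x,\lambda_q)\leq\bar f(x^*)$, and $x_t$ is independent of $\omega_t$. Multiplying~\eqref{eq:block} by $1+W_q$, we get on $\{q<\tau\}$
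\[
\bbE\Big[r_q+\frac{W_{q+1}-W_q}\eta\ \Big|\ \cF_q\Big]=\bbE\Big[r_q+\sum_{i=1}^mw_{q,i}(\hat g_{q,i}-\gamma_q)\ \Big|\ \cF_q\Big]\leq\gamma_q.
\]
Summing over $q<\tau$ and using $W_1=1$ yields
\begin{equation}\label{eq:potential}
\bbE\Big[\sum_{q<\tau}r_q\Big]+\frac{\bbE[W_\tau]}\eta\leq G+\frac1\eta.
\end{equation}
The weights are positive because $|\eta(\hat g_{q,i}-\gamma_q)|\leq3\eta\leq1/2$. So the blocks before $\tau$ contribute at most $BG+B/\eta$ to the expected regret, and $B/\eta\leq6\sqrt{BT}$.

As $r_q\geq-2$ and $G\leq2Q$, inequality~\eqref{eq:potential} also gives $\bbE[W_\tau]\leq1+4\eta Q\leq2\sqrt Q$. Since $\log(1+z)\geq z-z^2$ for $|z|\leq1/2$, every $i$ satisfies
\[
\eta\sum_{q<\tau}(\hat g_{q,i}-\gamma_q)\leq\log(mw_{\tau,i})+9\eta^2Q\leq\log(1+mW_\tau)+\tfrac14.
\]
By Jensen's inequality, the blocks before $\tau$ contribute at most $BG+6\sqrt{BT}\big(\frac14+\log(1+2m\sqrt Q)\big)$ to the expected violation.

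The blocks from $\tau$ on add at most $2T\,\bbP(\tau\leq Q)\leq2$ to either expectation. The rounds after block $Q$ add at most $2B\leq2\sqrt{BT}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Condition~\eqref{eq:block} is automatic when $\gamma_q=2$. For $q\geq2$, the conditional law of $y_q$ is $\nu_{S_q,\lambda_q}$, where $S_q=(\omega_1,\ldots,\omega_{n_q})$. So~\eqref{eq:block} holds whenever $\gap(S_q)\leq\varepsilon(n_q,T^{-2})$. By Theorem~\ref{thm:uniform} and a union bound, Lemma~\ref{lem:dual} applies. Finally, $\sum_{q\geq2}B/n_q\leq1+\log T$ and $\sum_{q\geq2}B/\sqrt{n_q}\leq2\sqrt T$, so
\[
B\sum_{q=1}^Q\gamma_q=O\Big(B+\frac{T\rho(K)}K+K\log^4T\log(mT)+\sqrt{T\log T}\Big).
\]
This proves the first bound. With the stated parameters, each of $TK^{\alpha-1}$, $K$, and $\sqrt{BT}$ is $O(T^{1/(2-\alpha)})$. The total number of oracle steps is at most $KT/B$.
\end{proof}

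\section{Analysis of Black-Box Reductions (Section~\ref{sec:lower})}

From now on, norms are unnormalized. Set
\[
K_0=\lceil T^{1/(2-\alpha)}\rceil,\qquad\delta=K_0^{\alpha-1},\qquad D=\lceil K_0^\alpha/\log m\rceil.
\]
Take $T$ large enough that $K_0\geq3$ and $K_0^\alpha\geq\log m$. Note that $K_0\leq T\leq m/4$.

Let $\cX=[0,1]^m\times[0,1]^m$, with points $x=(u,v)$. Let $\cH$ consist of the functions $\frac12(p^\top u+q^\top v)$ with $p,q\geq0$ and $\|p\|_1,\|q\|_1\leq1$. For $\omega\in\{0,\ldots,m\}$, with the convention $v_0=0$, define
\[
f(x,\omega)=0,\qquad g_i(x,\omega)=\tfrac12(u_i+v_\omega).
\]
The origin minimizes every function in $\cH$, with value zero. Under any law of $\omega$ it is feasible, and it forms a saddle point with the zero multiplier.

We now define the oracle. When it receives its $l$th input, with coefficients $(p,q)$, it draws $i_l\sim p$ and $z_l\sim q$, assigning any missing probability to the value $0$. After $k$ inputs, it sets $s=\lfloor k/2\rfloor$ and
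\[
I=\{i_1,\ldots,i_s\}\setminus\{0\},\qquad Z=\{z_{s+1},\ldots,z_{2s}\}\setminus\{0\}.
\]
Its next iterate is as follows.
\begin{enumerate}
\item If $s<K_0$, it outputs $(\delta\one,0)$.
\item If $K_0\leq s\leq m/4$ and $|Z\setminus I|\geq D$, it outputs $(\one_C,0)$, where $C$ consists of the $D$ smallest elements of $Z\setminus I$. If $s$ is in this range and $|Z\setminus I|<D$, it outputs $(0,\one-\one_{I\cup Z})$.
\item If $s>m/4$, it outputs $(0,0)$ when $|Z|\geq T$, and $(0,\one-\one_Z)$ otherwise.
\end{enumerate}

\begin{lemma}\label{lem:valid}
This algorithm is a $\rho$-oracle for $\cH$ with $\rho(K)=12K^\alpha/\alpha$.
\end{lemma}
\begin{proof}
On i.i.d.\ inputs the pairs $(i_l,z_l)$ are i.i.d., and their marginals on $[m]$ are the mean coefficients $\bar p$ and $\bar q$. For a fixed set $A\subseteq[m]$ and a positive integer $D'$, we claim that
\begin{equation}\label{eq:missing}
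\bbE\big[\bar q(A\setminus Z)\,\one\{|Z\cap A|<D'\}\big]\leq\frac{D'}{s+1}.
\end{equation}
Indeed, take $s+1$ independent copies of $z_1$. Call a copy special if it lies in $A$, differs from all the others, and the others contain fewer than $D'$ distinct elements of $A$. At most $D'$ copies are special. The left side of~\eqref{eq:missing} is the probability that the last copy is special, so the claim follows by symmetry.

We bound the expected loss in each case. In case 1 it is at most $\delta\leq\max\{s,1\}^{\alpha-1}$.

In case 2, let $\zeta=(\log s)/s$. Any set $C$ of size $D$ disjoint from $I$ satisfies
\[
\bar p(C)\leq D\zeta+\sum_{a:\,\bar p_a>\zeta}\bar p_a\one\{a\notin I\}.
\]
The right side has mean at most $D\zeta+e^{-s\zeta}=(D\log s+1)/s$. As $I$ and $Z$ are independent, we can apply~\eqref{eq:missing} with $A=[m]\setminus I$ and $D'=D$ to the other output. The expected loss is thus at most $(D\log s+1+D)/(2s)\leq3D\log m/(2s)\leq3s^{\alpha-1}$.

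In case 3, inequality~\eqref{eq:missing} with $A=[m]$ and $D'=T$ bounds the expected loss by $T/s\leq s^{\alpha-1}$.

Since $k+1\leq4\max\{s,1\}$, iterate $k+1$ has expected loss at most $12(k+1)^{\alpha-1}$. Summing over $k<K$ proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Let $P_0$ put mass $1-\delta$ on $0$ and mass $\delta/m$ on each element of $[m]$. Choose $a$ uniformly from $[m]$. Under the law $P_a$, a sample is \emph{planted}, and equal to $a$, with probability $1/T$. Otherwise it is drawn from $P_0$. All expectations below include the choice of $a$.

In any input supplied by the reduction, $q$ is supported on values of $\omega$ observed earlier. So $Z$ consists of observed values, and $|Z|<T$. Every output of the oracle therefore has one of three types:
\begin{enumerate}
\item $(\delta\one,0)$;
\item $(\one_C,0)$, where $C$ is a set of $D$ observed nonzero values;
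\item $(0,v)$ with $\|v\|_1\geq m/2$.
\end{enumerate}
Write $x_t=(u_t,v_t)$ as a convex combination of outputs, and let $\theta_{t,1},\theta_{t,2},\theta_{t,3}$ be the total weights of the three types. Conditionally on $a$ and the past, $\omega_t$ takes each value in $[m]$ with probability at least $\delta/(2m)$. Hence
\begin{equation}\label{eq:typethree}
\bbE[v_{t,\omega_t}]\geq\tfrac\delta4\,\bbE[\theta_{t,3}].
\end{equation}

Let $\mathcal G$ be the event that exactly one of the $T$ samples is planted, so $\bbP(\mathcal G)\geq1/e$. Let $N$ be the number of rounds with $\omega_t\neq0$. The probability of observing a given sequence, with a given nonzero round as the only planted one, is the same for each of its $N$ nonzero rounds. So, conditionally on $\mathcal G$, the samples, and the internal randomness of the reduction and the oracle, $a$ is the value in a uniformly random nonzero round. This conditioning fixes every $x_t$. Each set $C$ of type 2 then contains $a$ with probability at least $D/N$, and
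\begin{equation}\label{eq:typetwo}
\bbE[u_{t,a}]\geq\bbE\Big[\one_{\mathcal G}\Big(\delta\theta_{t,1}+\frac DN\theta_{t,2}\Big)\Big].
\end{equation}

Given $\mathcal G$, the variable $N-1$ has mean at most $\delta T$, and $\delta T\geq1$. By Markov's inequality, $\mathcal G\cap\{N\leq3\delta T\}$ has probability at least $1/(2e)$. Adding~\eqref{eq:typethree} and~\eqref{eq:typetwo}, restricting to this event, and summing over $t$, we find
\[
\bbE\Big[\sum_{t=1}^Tg_{a,t}(x_t)\Big]\geq\frac1{4e}\min\Big\{\frac{\delta T}4,\frac D{3\delta}\Big\}.
\]
Here $\delta T\geq\frac12T^{1/(2-\alpha)}$ and $D/\delta\geq K_0/\log m$. Some value of $a$ attains at least the average, and we take $P=P_a$.
\end{proof}

\section{Analysis for Model-Specific Oracles (Section~\ref{sec:model})}

\begin{proof}[\bf Proof of Theorem~\ref{thm:model}(a)]
Keep the dual update of Algorithm~\ref{alg:replay}. In block $q$, restart the oracle with $\lambda_q$, feed it the samples of that block, and play its iterates, as in~\cite{LHL}. Then~\eqref{eq:block} always holds with $\gamma_q=\min\{2,\rho(B)/B\}$. Lemma~\ref{lem:dual} with $B=\lceil T^{1/(3-2\alpha)}\rceil$ gives the result.
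\end{proof}

For part (b), set
\[
p=\frac1{1-\alpha}\geq2,\qquad r=\lceil\log_2T\rceil+1,\qquad M=4^r,\qquad m=2M\leq32T^2,\qquad N=MrT2^T.
\]
Let $H=(\one\one^\top-2I_4)^{\otimes r}$. This $M\times M$ matrix has entries $\pm1$ and satisfies $H^\top H=MI$ and $H\one=2^r\one$. In particular, $\|Hy\|_\infty\geq\|y\|_2$, and the average column of $H$ is $2^{-r}\one$. Let $W$ be the $m\times M$ matrix obtained by stacking $H$ and $-H$.

\paragraph{The domain} A \emph{key} is a triple $(a,l,s)\in[M]\times[r]\times[N]$, and $l$ is its \emph{level}. An \emph{item} consists of a key $(a,l,s)$, a vector $y\in\bbR^M_+$ with $\|y\|_1\leq1$, and the number $\tau=\|y\|_1^r$. If $l<r$, we further require
\begin{equation}\label{eq:item}
\tau\geq2^{-l},\qquad y_a\geq\frac{2^{-l}}{2r\tau}.
\end{equation}
We identify an item with the vector $(y,\tau,e_{(a,l,s)})$, where the last component is a standard basis vector. The set of items is compact, and $\cX$ is its convex hull. A point of $\cX$ thus has components $y$ and $\tau$, together with a probability vector over keys.

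\paragraph{The model} The unknown parameter is an array $s^*\in[N]^{M\times r}$. The keys $(a,l,s^*_{a,l})$ are \emph{true}, and all others are \emph{false}. A sample $\omega$ has two independent parts. The first is a true key, in which $a$ is uniform and, independently, $\bbP(l\geq j)=2^{-p(j-1)}$ for $j\in[r]$. The second is a set of \emph{rejected} keys. It contains each false key independently with probability $1/2$, and no true key. We define
\[
f(x,\omega)=\text{the weight of $x$ on rejected keys},\qquad g_i(x,\omega)=\tfrac12\big((Wy)_i+\tau\big).
\]
These functions are linear with values in $[-1,1]$, and $\bar f(x)$ is half the weight of $x$ on false keys. An item with $y=0$ and a true key of level $r$ has $f=g_i=0$. It is optimal for~\eqref{eq:problem} and forms a saddle point with the zero multiplier.

\begin{lemma}\label{lem:modeloracle}
This model has a model-specific oracle with $\rho(K)=6K^\alpha$.
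\end{lemma}
\begin{proof}
Given $\lambda$, let $y^*$ minimize
\[
F(y)=\frac12\sum_{i=1}^m\lambda_i\big((Wy)_i+\|y\|_1^r\big)
\]
over $y\geq0$ with $\|y\|_1\leq1$, taking $y^*=0$ if $\lambda_0=1$. Since $f\geq0$, we have $F(y^*)\leq\min_x\bar L(x,\lambda)$. The derivative of $t\mapsto F(ty^*)$ at $t=1$ is nonpositive, and $|(Wy^*)_i|\leq1$. Hence $\tau^*:=\|y^*\|_1^r\leq1/r\leq1/2$.

After $k\geq1$ samples, the oracle selects the earliest revealed true key $(a,l,s)$ of the highest level seen. Let $\xi=2^{-l}\one\{l<r\}$. The oracle plays the item with this key and
\[
\tau=\tau^*+\xi,\qquad y=y^*+\gamma e_a,\qquad\gamma=\tau^{1/r}-(\tau^*)^{1/r}\in[0,1].
\]
If $l<r$, then $\tau^{1/r}\geq1/2$, and concavity gives $\gamma\geq\xi\tau^{1/r-1}/r\geq\xi/(2r\tau)$. So~\eqref{eq:item} holds.

The index $a$ is uniform and independent of $l$, and $\gamma2^{-r}\leq\xi$. The expected excess loss is therefore at most $\frac12\bbE[\xi+\gamma2^{-r}]\leq\bbE[\xi]$. Finally,
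\[
\bbE[\xi]\leq\sum_{j=1}^{r-1}2^{-j}\exp(-k2^{-pj})\leq2\int_0^\infty e^{-kz^p}\,dz\leq2k^{-1/p}=2k^{\alpha-1}.
\]
The first iterate has excess at most $2$, so the regret is at most $2+2K^\alpha/\alpha\leq6K^\alpha$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:model}(b)]
Suppose that an algorithm has expected regret and violation at most $\epsilon T$ for every parameter. We may assume $0<\epsilon\leq1/100$. Draw $s^*$ uniformly. Let $\bar x=\frac1T\sum_tx_t$ have components $\bar y$ and $\bar\tau$. The regret bound says that the expected weight of $\bar x$ on false keys is at most $2\epsilon$. Since $\violation(T)=\frac T2(\bar\tau+\|H\bar y\|_\infty)$, the violation bound gives
\[
\bbE\big[\bar\tau+\|\bar y\|_2\big]\leq2\epsilon.
\]

Let $(a_t,l_t)$ be the pair drawn in round $t$, and call these pairs \emph{seen}. Condition on them, and fix an unseen pair $(a,l)$. Consider a modified experiment in which its true key is also rejected with probability $1/2$ in each round. The observations are then independent of $s^*_{a,l}$, so the expected weight of $\bar x$ on that key is at most $1/N$. The actual experiment is the modified one conditioned on that key never being rejected. This event has probability $2^{-T}$, so the actual expected weight is at most $2^T/N$. Summing over pairs and adding the false keys, we see that the expected weight of $\bar x$ on unseen pairs is at most $2\epsilon+1/T$.

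Next let $\Sigma=\sum_{t=1}^T4^{l_t}\one\{2^{-l_t}\leq40\epsilon\}$. As $p\geq2$,
\[
\bbE[\Sigma]\leq T\sum_{j\in[r]:\ 2^{-j}\leq40\epsilon}4^j2^{-p(j-1)}\leq\Sigma_0:=2^prT(40\epsilon)^{p-2}.
\]
Level $r$ is seen with probability at most $T2^{-p(r-1)}\leq1/T$. By Markov's inequality, with probability at least $1-3/5-1/T>0$, all of the following hold:
\begin{itemize}
\item $\bar\tau+\|\bar y\|_2\leq10\epsilon$;
\item the weight of $\bar x$ on unseen pairs is at most $1/4$;
\item $\Sigma\leq5\Sigma_0$;
\item level $r$ is not seen.
\end{itemize}

Fix such an outcome and write $\bar x$ as a convex combination of items. Those with $\tau>40\epsilon$ have total weight at most $1/4$. For each seen pair, let $\pi_{a,l}$ be the weight of the items with that pair and $\tau\leq40\epsilon$. Then $\sum\pi_{a,l}\geq1/2$. By~\eqref{eq:item}, $\pi_{a,l}=0$ unless $2^{-l}\leq40\epsilon$, and $\bar y_a\geq\sum_l\pi_{a,l}2^{-l}/(80r\epsilon)$. The Cauchy--Schwarz inequality now gives
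\[
\frac14\leq\Big(\sum_{a,l}\pi_{a,l}\Big)^2\leq\Sigma\cdot\sum_{a,l}\pi_{a,l}^24^{-l}\leq\Sigma\,(80r\epsilon)^2\|\bar y\|_2^2\leq5\Sigma_0(80r\epsilon)^2(10\epsilon)^2.
\]
Hence $\epsilon^{p+2}\geq c/(r^3T)$ for a constant $c>0$ depending only on $\alpha$. Since $p+2=(3-2\alpha)/(1-\alpha)\geq4$ and $r=O(\log T)$, we conclude that $\epsilon T\geq c_\alpha T^{(2-\alpha)/(3-2\alpha)}/\log T$.
\end{proof}

\end{document}
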